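# How far the minimization principle for the diffusion bridge of diurnal fish migration extends

Claude

*Autonomous unpublished manuscript*

**Abstract**

The count of fish passing a fixed point during one day has been modeled by a square-root diffusion bridge whose reversion rate $h$ blows up at the sunset time $T$. Yoshioka obtained rates $h_t\approx c/(T-t)$ by minimizing a power $u^{m+1}$ of the control, weighted linearly in the count, provided that $c<1+1/m$. For constant volatility, we determine how far this principle extends when the weight is any function of time and count satisfying mild positivity and smoothness conditions. A positive, continuously differentiable rate is optimal with finite cost for some weight if and only if $\int_0^T h_t\,dt=\infty$ and $\int_0^T (T-t)^{1/(m+1)}h_t\,dt<\infty$. Thus every $c>0$ is attainable, as are some faster blow-up speeds, while other well-posed bridges are attainable by no weight. Every successful weight is a power series in the count with non-negative coefficients. For $c>1+1/m$, the cost per fish near sunset must grow exponentially with the count, and its least possible limiting profile is a Kummer function.

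**Keywords**

Diffusion bridge, Inverse optimal control, Terminal constraint, Absolute monotonicity, Kummer function

## 1. Introduction

This paper asks which reversion rates of a fish migration model can be explained by minimizing a power cost, and what such a cost must look like.

### 1.1 Problem background

Yoshioka [1] described intraday fish counts by a Cox–Ingersoll–Ross process whose clock accelerates without bound toward sunset. The clock speed $h$, called the reversion rate, pins the count at zero. In [2], the rate $c/(T-t)$ with $1<c<2$ was shown to solve a stochastic control problem. In [3], the running cost was generalized to a multiple of $Xu^{m+1}/w_t$, where $X$ is the count, $u$ is the control, and $w$ is a function of time. This covers rates comparable to $c/(T-t)$, and the cost is finite when $c<1+1/m$. The kinetic-energy case $m=1$ is therefore limited to $c<2$. Later studies treated mean-field coefficients [4], misspecification [5], seasonal data [6], and random endpoints [7]. To our knowledge, they do not enlarge the class of rates derived from this minimization principle.

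Linearity of the cost in $X$ is a modeling choice. Predation may make a large group more costly per fish, whereas schooling may make it less costly [8]. It has not been known whether the restriction on $c$ comes from this choice or from the bridge itself.

The question belongs to inverse optimal control, which goes back to Kalman [9]. Designing a state-dependent control weight from a candidate value function is familiar in stochastic stabilization [10], including prescribed-time stabilization [11]. Those works design a controller together with its cost. Nakano [12,13] studied the recovery of costs from observed controlled diffusions. We need, in addition, impossibility results that hold for all weights, with no growth condition, for a degenerate diffusion under a terminal constraint.

### 1.2 Aim and contribution

We keep the dynamics and the power $u^{m+1}$ of [3], with constant volatility $\sigma$. We replace $x/w_t$ by a continuous weight $g(t,x)$ that is positive and continuously differentiable for $x>0$. The contributions are as follows.

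- **Proposition 1** constructs explicit nonlinear weights for which a given rate is optimal among all adapted controls.
- **Proposition 2** shows that every successful weight has non-negative Taylor coefficients in $x$. Up to a constant, the weight of [3] is the only possible one of product form.
- **Proposition 3** gives a necessary and sufficient condition for a rate to be optimal, with finite cost, for some weight. For $h_t=c(T-t)^{-p}$, it reads $1\le p<(m+2)/(m+1)$, with no restriction on $c$.
- **Proposition 4** gives a sharp lower bound on the dependence of the cost per fish on the count, for the class of rates in [3]. The bound becomes non-trivial exactly when $c>1+1/m$.

The starting observation is that the value function is space-time harmonic for a second bridge, whose clock is slower by the factor $m/(m+1)$. Our treatment of non-negative harmonic functions is in the spirit of Widder [14]; see Overbeck [15] for branching processes. The construction mixes exponential martingales, a classical device [16]. The Kummer functions that appear correspond to positive eigenfunctions of the subcritical Feller diffusion, which are related to its quasi-stationary distributions [17]. The main difficulty is the terminal constraint, because the weights grow too fast for the usual verification theorems.

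**Section 2** recalls the model. **Section 3** states the results, and **Section 4** applies them to specific rates. **Section 5** concludes. All proofs are in the **Appendix**.

## 2. Diffusion bridge

### 2.1 The model

Fix constants $T,\sigma,m>0$ and a positive, continuously differentiable source $a$ on $[0,T]$. A *rate* is a positive, continuously differentiable function $h$ on $[0,T)$. The unit-time fish count solves

$$dX_t=(a_t-h_tX_t)\,dt+\sigma\sqrt{h_tX_t}\,dB_t,\qquad X_0=0,\tag{1}$$

where $B$ is a standard Brownian motion. The rates considered in [1,3] satisfy

$$\frac{c}{T-t}\le h_t\le\frac{c}{T-t}+c',\qquad 0\le t<T,\tag{2}$$

with $c>0$ and $c'\ge0$. We assume (2) only where stated. The solution of (1) tends to $0$ at time $T$ almost surely exactly when $\int_0^Th_t\,dt=\infty$ (**Lemma 1**).

### 2.2 Control perspective

The controlled equation is

$$dX_s=(a_s-u_sX_s)\,ds+\sigma\sqrt{u_sX_s}\,dB_s,\qquad t\le s<T,\qquad X_t=x.\tag{3}$$

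A *control* is a progressively measurable process $u\ge0$, together with a continuous, adapted, non-negative solution $X$ of (3). In particular, $\int_t^q u_sX_s\,ds<\infty$ for $q<T$. The control is *admissible* if $X_T:=\lim_{s\uparrow T}X_s=0$ almost surely.

Throughout the paper, we write

$$\rho=\frac{m}{m+1},\qquad \tau_t=\rho\int_0^th_s\,ds,\qquad \nu=\frac{2}{\sigma^2}.\tag{4}$$

In this notation, the weight $x/w_t$ given by Eq. (24) of [3] is a constant multiple of

$$g_{\rm lin}(t,x)=x\,h_t^{-m}e^{\tau_t}.\tag{5}$$

## 3. Control problem

### 3.1 General weights

A *weight* is a continuous function $g:[0,T)\times[0,\infty)\to[0,\infty)$ that is positive for $x>0$ and continuously differentiable on $(0,T)\times(0,\infty)$. No growth condition is imposed, and $g(t,0)>0$ is allowed. The objective function is

$$J_g(t,x;u)=\mathbb E\left[\int_t^Tg(s,X_s)\frac{u_s^{m+1}}{m+1}\,ds\,\middle|\,X_t=x\right].\tag{6}$$

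We say that $g$ *generates* $h$ if the control $u=h$ is admissible, $J_g(0,0;h)<\infty$, and $J_g(0,0;h)\le J_g(0,0;u)$ for every admissible $u$.

Our lower bounds thus assume optimality from $(0,0)$ only. The next construction gives optimality from every initial point. For $y,z\in\mathbb R$, set

$$\theta(y)=\frac1{1+e^{-y}},\qquad b_t(z)=\int_t^Ta_s\theta(\tau_s-z)\,ds,\qquad \varphi_z(t,x)=e^{\nu(\theta(\tau_t-z)x+b_t(z))}.\tag{7}$$

***Proposition 1 (Explicit weights)***

*Let $h$ be a rate with $\int_0^Th_t\,dt=\infty$. Let $\ell:\mathbb R\to(0,\infty)$ be continuous and non-decreasing, with*

$$\int_{\mathbb R}b_0(z)\ell(z)\,dz<\infty\qquad\text{and}\qquad\int_0^\infty\ell(z)^{-1/m}\,dz<\infty.\tag{8}$$

*Define*

$$g_\ell(t,x)=\frac{\nu x}{h_t^m}\int_{\mathbb R}\theta'(\tau_t-z)\varphi_z(t,x)\ell(z)\,dz,\qquad \Phi(t,x)=\int_{\mathbb R}(\varphi_z(t,x)-1)\ell(z)\,dz.\tag{9}$$

*Then $g_\ell$ is a weight. For all $0\le t<T$, $x\ge0$, and admissible $u$,*

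$$J_{g_\ell}(t,x;u)\ge J_{g_\ell}(t,x;h)=\Phi(t,x),$$

*and $\Phi(t,x)$ is finite. Equality requires $u=h$ almost everywhere on $\{X>0\}$.*

### 3.2 Shape of the weights

The next result applies to all generating weights, whether or not they have the form (9).

***Proposition 2 (Rigidity)***

*Suppose that a weight $g$ generates a rate $h$. Then*

$$g(t,x)=\sum_{k\ge1}g_k(t)x^k,\qquad 0<t<T,\quad x\ge0,\tag{10}$$

*with $g_1(t)>0$ and $g_k(t)\ge0$. Moreover, exactly one of the following holds.*

*(a) The weight $g$ is a constant multiple of $g_{\rm lin}$, and $\int_0^Te^{\tau_t}dt<\infty$.*

*(b) We have $g_k(t)>0$ for all $k\ge1$ and $0<t<T$, and $g$ is not the product of a function of $t$ and a function of $x$.*

***Remark 1*** Under (2), the integral in (a) is finite exactly when $c<1+1/m$. Hence the threshold of [3] cannot be improved by a weight $f(x)/w_t$, whatever $f$ and $w$ are. Nor can it be improved by a weight that grows at most polynomially in $x$ at even one time in $(0,T)$.

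### 3.3 Limit of the minimization principle

The following is our main result.

***Proposition 3 (Attainable rates)***

*A rate $h$ is generated by some weight if and only if*

$$\int_0^Th_t\,dt=\infty\qquad\text{and}\qquad\int_0^T(T-t)^{\frac1{m+1}}h_t\,dt<\infty.\tag{11}$$

*In that case, it is generated by $g_\ell$ with $\ell(z)=\theta(z)b_0(z)^{-\rho}$.*

The second condition reflects two opposing requirements near sunset. If the weight is too small, the count can be pinned at arbitrarily low cost. If it is too large, removing the fish that keep arriving has infinite cost.

Every rate satisfying (2) satisfies (11). It remains to find how nonlinear the weight must be when $c\ge1+1/m$. For a generating weight, define the *crowding factor*

$$\Pi_g(t,x)=\frac{g(t,x)}{x\,g_1(t)}.\tag{12}$$

This is the cost per fish at count $x$, relative to the cost per fish at vanishing count. It equals $1$ for $g_{\rm lin}$. Let $M(p,q,y)=\sum_{k\ge0}\frac{(p)_k}{(q)_k}\frac{y^k}{k!}$ be Kummer's function, where $(p)_k$ is the rising factorial.

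***Proposition 4 (Least crowding factor)***

*Assume (2), and set $\gamma=\min\{1,(m+1)/(mc)\}$. Every weight $g$ that generates $h$ satisfies*

$$\limsup_{t\uparrow T}\Pi_g(t,x)\ge M\!\left(1-\gamma,\,2,\,\frac{2x}{\sigma^2}\right)\qquad\text{for all }x>0.\tag{13}$$

*The weight $g_\ell$ with $\ell(z)=e^{\gamma z}(3/\gamma+\max\{z,0\})^{-3}$ generates $h$, and its crowding factor converges to the right-hand side of (13) for every $x>0$.*

***Remark 2*** For $c\le1+1/m$, the bound equals $1$. For $c>1+1/m$, it grows exponentially, because [18, Section 13.7]

$$M(1-\gamma,2,y)\sim\frac{e^y\,y^{-1-\gamma}}{\Gamma(1-\gamma)},\qquad y\to\infty.\tag{14}$$

The volatility does not appear in the value function of [3]. Beyond the threshold, it fixes the least exponential growth rate $2/\sigma^2$ of the limiting profile.

## 4. Application

### 4.1 Kinetic energy

**Table 1** specializes the results to $m=1$ and $h_t=c(T-t)^{-p}$. Each row describes a well-posed bridge. By (11), rates with $p\ge2$ are not generated for any $m>0$.

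**Table 1.** Weights generating $h_t=c(T-t)^{-p}$ when $m=1$.

| Rate | Product weight | Some weight | Least limiting crowding factor |
|---|---|---|---|
| $p=1$, $c<2$ | Yes [3] | Yes | $1$ |
| $p=1$, $c=2$ | No | Yes | $1$ |
| $p=1$, $c>2$ | No | Yes | $M(1-2/c,\,2,\,2x/\sigma^2)$ |
| $1<p<3/2$ | No | Yes | Not addressed |
| $p\ge3/2$ | No | No | Not applicable |

### 4.2 Schooling

The rate fitted to *Ayu* counts in [1,3] is $h_t=(\varepsilon+t)^{-1}+(1-t)^{-1}$, with $T=1$. Consider the version of that model with constant volatility. By (10), the cost per fish $g(t,x)/x$ is non-decreasing and convex in $x$ for every generating weight. Hence no objective function of the form (6) in which larger groups pay less per fish, over any range of counts, can produce this bridge. A net benefit of schooling would require a different dependence of the cost on the control, or different dynamics, such as a rate that responds to the count.

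## 5. Conclusion

For power costs and constant volatility, condition (11) describes exactly the bridges that arise from the minimization principle. The earlier threshold $c=1+1/m$ is the limit of product weights, and beyond it the least crowding factor changes from a constant to an exponentially growing function.

Our results do not cover time-dependent volatility, which was used in part of the data analysis of [3]. Costs that are not a power of the control are also left open.

## Appendix

### A. Preliminaries

Replacing $(X,a)$ by $(\nu X,\nu a)$, we assume that $\sigma^2=2$ and $\nu=1$. We set $\alpha_t=\int_t^Ta_s\,ds$. The first time at which the process under consideration is at least $n$ is denoted by $S_n$, with $S_n=\infty$ if there is none. Constants $C$ may change from line to line.

For deterministic continuous $u\ge0$, equation (3) has a unique strong solution on $[t,T)$. It is non-negative and strong Markov; see [19, Chapter 5] and [1].

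***Lemma 1***

*(a) Every control satisfies $\mathbb P(\sup_sX_s\ge n)\le e^{x+\alpha_0-n}$ and $\mathbb E\int_t^Tu_sX_s\,ds\le x+\alpha_0$.*

*(b) A control with $\int_t^Tu_s\,ds=\infty$ almost surely is admissible. A rate with finite integral is not admissible.*

*(c) Let $u$ be a rate and $t<q<T$. Set $\beta=1-\exp(-\int_t^qu_s\,ds)$ and $\kappa=(1-\beta)/\beta$. Then $X_q>0$ almost surely, and*

$$X_q\overset{\rm law}{=}Z+\beta G_N.\tag{15}$$

*Here $G_k$ is the sum of the first $k$ terms of a sequence of independent standard exponential variables, $N$ is Poisson with mean $\kappa x$, and the law of $Z\ge0$ does not depend on $x$. The sequence, $N$, and $Z$ are independent.*

***Proof.*** By Itô's formula, $e^{X_s+\alpha_s}$ and $X_s+\alpha_s+\int_t^su_rX_r\,dr$ are non-negative local martingales. This gives (a), and shows that $X_s$ converges as $s\uparrow T$. If $\int u=\infty$, the limit is zero because $\int uX<\infty$. If a rate $u$ has finite integral, then $\mathbb E[X_s]\ge e^{-\int_t^Tu}(\alpha_t-\alpha_s)$ does not tend to zero. Since $\sup X$ is integrable, (b) follows.

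For (c), put $\Delta_s=\int_s^qu_r\,dr$. For $\lambda>0$, Itô's formula gives the usual affine transform (see also [1, Proposition 3])

$$\mathbb E[e^{-\lambda X_q}]=\exp\left(-x\psi_t-\int_t^qa_s\psi_s\,ds\right),\qquad\psi_s=\frac{\lambda e^{-\Delta_s}}{1+\lambda(1-e^{-\Delta_s})}.\tag{16}$$

Since $\psi_t=\kappa(1-(1+\beta\lambda)^{-1})$, we obtain (15). As $\lambda\to\infty$, the integral in (16) increases to $\int_t^qa_s(e^{\Delta_s}-1)^{-1}ds=\infty$. Thus $\mathbb P(X_q=0)=0$. □

We also use three standard facts on $O=(0,T)\times(0,\infty)$. There the operator $\mathcal L=\partial_t+(a-hx)\partial_x+hx\partial_x^2$ is locally uniformly parabolic, backward in time, with $C^1$ coefficients.

- **(F1)** On a closed rectangle in $O$, the equation $\mathcal LV=f$, with $f\in C^1$ and continuous terminal and lateral data, has a continuous solution that is $C^{1,2}$ inside [20].
- **(F2)** Suppose that an increasing sequence of solutions of $\mathcal LV=0$ on an open rectangle is bounded at one point $(t_0,x_0)$. Then it converges to a $C^{1,2}$ solution on the part where $t>t_0$. This follows from Harnack's inequality and interior Schauder estimates [20].
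- **(F3)** The diffusion with generator $\mathcal L$, started in $O$, lies in any given open subinterval of $(0,\infty)$ with positive probability at any given later time before $T$. This is the support theorem [21], applied locally.

### B. Proofs

***Proof of Proposition 1***

*Step 1: the equation for $\Phi$.* We have $\alpha_t\theta(\tau_t-z)\le b_t(z)\le\min\{b_0(z),\alpha_t\}$. Also, $e^{\theta x}-1\le\theta e^x$ for $\theta\in[0,1]$. Therefore

$$0\le\varphi_z-1\le e^{\alpha_0}\left(e^{\theta(\tau_t-z)x}-1+b_t(z)\right)\le e^{\alpha_0}\left(\frac{e^x}{\alpha_t}+1\right)b_0(z).\tag{17}$$

Since $\theta'=\theta(1-\theta)$, the integrands in (9), their first derivatives in $t$, and their first two derivatives in $x$ are bounded by $Cb_0(z)\ell(z)$, locally uniformly in $(t,x)$. By (8), $\Phi$ is finite and $C^{1,2}$ on $[0,T)\times[0,\infty)$, and $g=g_\ell$ is a weight. Differentiation gives

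$$x(\Phi_x-\Phi_{xx})=gh^m,\qquad\Phi_t+a\Phi_x=\rho gh^{m+1}.\tag{18}$$

Define $\Psi(t,x)=\int_{\mathbb R}(e^{\theta(\tau_t-z)x}-1)\ell(z)\,dz$, which is non-decreasing in $t$. By (17), dominated convergence, and $\theta<1$,

$$\Phi\le e^{\alpha_0}\left(\Psi+\int_{\mathbb R} b_t\ell\,dz\right),\qquad\lim_{x\to\infty}e^{-x}\Psi(t,x)=0,\qquad\lim_{t\uparrow T}\int_{\mathbb R} b_t\ell\,dz=0.\tag{19}$$

*Step 2: verification before sunset.* Let $u$ be either $h$ or an admissible control of finite cost. Set

$$\mathcal R_s=g(s,X_s)\left(\rho h_s^{m+1}-h_s^mu_s+\frac{u_s^{m+1}}{m+1}\right).$$

By Young's inequality, $\mathcal R_s\ge0$, with equality only if $u_s=h_s$ or $X_s=0$.

Apply Itô's formula to $\Phi$ up to $q\wedge S_n$, where $t<q<T$. The stochastic integral has mean zero by **Lemma 1(a)**. The same lemma and (19) give $\mathbb E[\Phi(S_n,n);S_n\le q]\to0$. By (18) and monotone convergence,

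$$\mathbb E[\Phi(q,X_q)]+\mathbb E\int_t^qg(s,X_s)\frac{u_s^{m+1}}{m+1}\,ds=\Phi(t,x)+\mathbb E\int_t^q\mathcal R_s\,ds.\tag{20}$$

In particular, $h$ has finite cost. It is admissible by **Lemma 1(b)**.

It suffices to prove that every admissible control of finite cost satisfies

$$\mathbb E[\Psi(q,X_q)]\le2\rho^{-m}\,\mathbb E\int_q^Tg(s,X_s)u_s^{m+1}\,ds.\tag{21}$$

Indeed, (19) and (21) give $\mathbb E[\Phi(q,X_q)]\to0$. All the assertions then follow by letting $q\uparrow T$ in (20).

*Step 3: a pathwise estimate.* Since $b_0$ is positive and decreasing, (8) shows that $L(z)=\int_{-\infty}^z\ell$ is finite. Fix $q$ and $y\in\mathbb R$. Let $S^0\le T$ be the first zero of $X$ in $[q,T]$. For $s\ge q$, put

$$U_s=\int_q^su_{s'}\,ds',\qquad r_s=\frac{u_s}{\rho h_s},\qquad z_s=\tau_s-y-U_s,\qquad A_s=\int_q^s\ell(z_{s'})r_{s'}^{m+1}\,d\tau_{s'}.$$

For $s<S^0$, both $U_s$ and $A_s$ are finite, because $X$ is bounded away from zero on $[q,s]$ and the cost is finite. Note that $dU=r\,d\tau$ and $dz=(1-r)\,d\tau$.

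The number $z_q=\tau_q-y$ is deterministic. Choose $z_*<z_q$ with $L(z_*)=L(z_q)/2$, and set

$$\mu=\tfrac12\ell(z_*)^{1/m},\qquad I=\int_{z_q}^\infty\ell^{-1/m}\,dz,\qquad R=2\mu I+\mu^{-m}L(z_q).$$

These are finite by (8). We claim that, for $q\le s<S^0$,

$$U_s=R\quad\Longrightarrow\quad A_s\ge\tfrac12L(z_q).\tag{22}$$

Suppose first that $z$ reaches $z_*$ by time $s$. Integrating $r^{m+1}\ge r-1$ up to that moment gives $A_s\ge L(z_q)-L(z_*)=L(z_q)/2$.

Otherwise, $\ell(z)\ge\ell(z_*)$ throughout $[q,s]$. We use $r\le\mu\ell^{-1/m}+\mu^{-m}\ell r^{m+1}$ and $d\tau=dz+dU$ to obtain

$$R\le\mu\int_q^s\ell(z)^{-1/m}(dz+dU)+\mu^{-m}A_s\le\mu I+\frac R2+\mu^{-m}A_s.$$

The choice of $R$ now gives (22).

*Step 4: proof of (21).* Let $K(y,x)=\partial_ye^{\theta(y)x}=x\theta'(y)e^{\theta(y)x}$. Then

$$K(y,0)=0,\qquad K_x\ge0,\qquad K_y=x(K_x-K_{xx}).$$

Let $S$ be the minimum of $S^0$ and the first time at which $U\ge R$. On $[q,S]$, define

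$$Y_s=K(y+U_s,X_s),\qquad\Lambda_s=\max\{\tfrac12L(z_q)-A_s,\,0\}.$$

Itô's formula gives $dY=aK_x\,ds+K_x\sqrt{2uX}\,dB$, whose drift is non-negative. The process $\Lambda$ is bounded, continuous, and non-increasing, with $-d\Lambda\le dA$. Moreover, $Y_S\Lambda_S=0$: either $X_S=0$, or $S<S^0$ and (22) applies.

We have $Y_s\le X^*e^{\theta(y+R)X^*}$, where $X^*=\sup X$. This bound is integrable by **Lemma 1(a)**, since $\theta(y+R)<1$. Apply the product rule to $Y\Lambda$, stop when $X\ge n$, and let $n\to\infty$. We obtain

$$\tfrac12L(\tau_q-y)\,\mathbb E[K(y,X_q)]\le\mathbb E\int_q^{S^0}K(y+U_s,X_s)\,\ell(\tau_s-y-U_s)\,r_s^{m+1}\,d\tau_s.$$

Now integrate over $y\in\mathbb R$. By Tonelli's theorem, $\int L(\tau_q-y)K(y,x)\,dy=\Psi(q,x)$. On the right, the substitution $z=\tau_s-y-U_s$ and $b_s\ge0$ give

$$\int_{\mathbb R}K(y+U_s,X_s)\,\ell(\tau_s-y-U_s)\,dy\le h_s^mg(s,X_s).$$

Since $h^mr^{m+1}\,d\tau=\rho^{-m}u^{m+1}\,ds$, this proves (21). □

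The remaining proofs use the following description of an arbitrary generating weight.

***Lemma 2***

*Suppose that $g$ generates $h$. There are non-negative $C^1$ functions $v_0,v_1,\dots$ on $(0,T)$ with the following properties.*

*(a) The differences $d_k=v_k-v_{k+1}$ satisfy $d_1>0$ and $d_k\ge0$ for $k\ge1$.*

*(b) The functions $V=\sum_{k\ge0}v_kx^k/k!$ and $Q=V_x-V_{xx}=\sum_{k\ge0}d_{k+1}x^k/k!$ satisfy, on $O$,*

$$gh^m=xQ,\qquad V_t+aV_x=\rho gh^{m+1}.\tag{23}$$

*(c) We have $\dot v_0=-av_1$, and hence $\int_{t_0}^Tv_1\,dt<\infty$ for $t_0>0$. For $k\ge1$,*

$$\dot v_k=\rho hkd_k-av_{k+1},\qquad\dot d_k=\rho h\big(kd_k-(k+1)d_{k+1}\big)-ad_{k+1}.\tag{24}$$

*(d) For $0<t<q<T$, in the notation of (15) with $u=\rho h$,*

$$Q(t,x)=e^{\tau_t-\tau_q}\,\mathbb E[Q(q,Z+\beta G_{N+2})].\tag{25}$$

***Proof.*** By **Lemma 1(b)**, $\tau_t\to\infty$ as $t\uparrow T$. Define $V(t,x)=J_g(t,x;h)\in[0,\infty]$ on $O$.

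*Step 1: interior regularity.* Take smooth cutoffs $0\le\chi_n\uparrow1$ with compact support in $O$, eventually equal to $1$ on each compact set. Let $V_n$ be the cost of $h$ with $g$ replaced by $g\chi_n$. Then $V_n\uparrow V$ by **Lemma 1(c)**. Each $V_n$ is bounded, and it is continuous by (16). By (F1), Itô's formula, and the strong Markov property, $V_n$ is a classical solution of $\mathcal LV_n=-\chi_ngh^{m+1}/(m+1)$.

For the solution of (1), $\mathbb E[V(t,X_t)]\le J_g(0,0;h)<\infty$. Thus $V(t,\cdot)$ is finite somewhere for every $t\in(0,T)$. Given a compact subset of $O$, choose such a point at an earlier time. Choose also an open rectangle, relatively compact in $O$, that contains the set and the point. Apply (F2) to $V_n-V_{n'}$, where $\chi_{n'}=1$ on the rectangle. It follows that $V\in C^{1,2}(O)$ and $\mathcal LV=-gh^{m+1}/(m+1)$.

*Step 2: the optimality condition.* For $\xi\ge0$, set

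$$F_\xi=V_t+aV_x-\xi x(V_x-V_{xx})+g\frac{\xi^{m+1}}{m+1}.$$

Suppose that $F_\xi<0$ at some point. Then $F_\xi<0$ on a closed rectangle $[t_0,t_1]\times[x_0,x_1]\subset O$. The event $\mathcal E=\{x_0<X_{t_0}<x_1\}$ has positive probability by **Lemma 1(c)** and (F3).

On $\mathcal E$, replace $h$ by the constant $\xi$ from $t_0$ until the exit time $S$ from the rectangle. The new control is admissible by **Lemma 1(b)**. By Itô's formula and the strong Markov property, its cost is

$$J_g(0,0;h)+\mathbb E\left[\mathbf 1_{\mathcal E}\int_{t_0}^SF_\xi(s,X_s)\,ds\right]<J_g(0,0;h),$$

a contradiction. Hence $F_\xi\ge0$. By Step 1, equality holds at $\xi=h_t>0$, so the derivative in $\xi$ vanishes there. This gives (23) with $Q=V_x-V_{xx}$.

*Step 3: the boundary $x=0$.* By (23), $(e^{-x}V_x)_x=-e^{-x}gh^m/x\le0$. A negative value of $V_x$ would force $V\to-\infty$ as $x\to\infty$, so $V_x\ge0$. The same identity gives $V_x\le C(1+|\ln x|)$ for $x\le1$, locally uniformly in $t$. Thus $V$ extends continuously to $(0,T)\times[0,\infty)$.

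Let $\tilde X$ solve (3) with $u=\rho h$. For $\delta>0$, (23) shows that the drift of $V(s,\tilde X_s+\delta)$ is

$$\rho h_s^{m+1}g(s,\tilde X_s+\delta)\,\frac{\delta}{\tilde X_s+\delta}.$$

Before $q\wedge S_n$, this is bounded uniformly in $\delta\le1$. It tends to zero almost everywhere as $\delta\downarrow0$, by **Lemma 1(c)**. Therefore

$$V(t,x)=\mathbb E\big[V(q\wedge S_n,\tilde X_{q\wedge S_n})\big],\qquad0<t<q<T,\quad x\ge0.\tag{26}$$

*Step 4: removal of the stopping time.* Fix $0<t_0<t_1<T$, and take $\beta,\kappa$ from (15) for $u=\rho h$ on this interval. Fatou's lemma in (26), monotonicity in $x$, and (15) yield

$$V(t_0,1)\ge V(t_1,y)\,\mathbb P(\tilde X_{t_1}\ge y)\ge V(t_1,y)(1-e^{-\kappa})e^{-y/\beta}.$$

Since $V_t+aV_x\ge0$, we also have $V(t,x)\le V(t_1,x+\alpha_0)$ for $t\le t_1$. Hence $V\le Ce^{\lambda x}$ on $[t_0,t_1]\times[0,\infty)$, with $\lambda=1/\beta$.

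For $t\in[t_0,t_1)$, let $\zeta$ solve $\dot\zeta=\rho h\zeta(1-\zeta)$ with $\zeta_t=\lambda+2$. Then $\exp(\zeta_s\tilde X_s-\int_t^sa\zeta)$ is a non-negative local martingale. There is $\delta>0$, independent of $t$, such that $\zeta\ge\lambda+1$ on $[t,q]$ whenever $q\le\min\{t+\delta,t_1\}$. For such $q$, the maximal inequality gives $\mathbb P(S_n\le q)=O(e^{-(\lambda+1)n})$. Letting $n\to\infty$ in (26), we get

$$V(t,x)=\mathbb E[V(q,\tilde X_q)].\tag{27}$$

By the Markov property, (27) holds for all $0<t<q<T$.

*Step 5: power series.* Write $f=V(q,\cdot)$, and now take $\beta,\kappa$ for the interval $[t,q]$. By (15) and (27),

$$e^{\kappa x}V(t,x)=\sum_{k\ge0}\frac{(\kappa x)^k}{k!}\,\mathbb E[f(Z+\beta G_k)],\qquad x\ge0.$$

Thus $V(t,\cdot)$ is entire, and $e^{\kappa x}V(t,x)$ has non-negative Taylor coefficients. As $q\uparrow T$, we have $\kappa\to0$. Hence $v_k(t):=\partial_x^kV(t,0)\ge0$ for every $t$ and $k$. In particular, all derivatives of $f$ are non-negative on $[0,\infty)$.

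Integration by parts gives $\mathbb E[f(y+\beta G_1)]-f(y)=\beta\,\mathbb E[f'(y+\beta G_1)]$, and likewise for $f'$. Differentiating the series and using $\kappa\beta=1-\beta$, we find

$$V_x=(1-\beta)\,\mathbb E[f'(Z+\beta G_{N+1})]=(1-\beta)\,\mathbb E[(f'-\beta f'')(Z+\beta G_{N+2})],$$

$$V_{xx}=(1-\beta)^2\,\mathbb E[f''(Z+\beta G_{N+2})].$$

Subtraction gives (25). Since $Q>0$ on $O$ by (23), formula (25) shows that $Q(t,0)>0$ and that $e^{\kappa x}Q(t,x)$ has non-negative coefficients. Letting $\kappa\to0$ again proves (a).

Finally, $|V(t,x)|\le V(t,|x|)$ for complex $x$, so Vitali's theorem shows that each $v_k$ is continuous. Integrate the identity $V_t+aV_x=\rho hxQ$ in time and compare coefficients, using Tonelli's theorem. This gives $v_k\in C^1$ and (c). □

***Proof of Proposition 2***

By **Lemma 2** and the continuity of $g$, (10) holds with $g_k=h^{-m}d_k/(k-1)!$.

Suppose that some $d_k$ vanishes somewhere. Let $j+1\ge2$ be the least such index, and let $d_{j+1}(t_0)=0$. By (24), $\dot d_{j+1}\le\rho h(j+1)d_{j+1}$, so $d_{j+1}=0$ on $[t_0,T)$. On this interval, (24) then gives $d_k=0$ for all $k>j$, and $d_j=Ce^{j\tau}$ with $C>0$.

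On the other hand, $\dot v_1\le\rho hv_1$, so $d_j\le v_1=O(e^\tau)$. Since $\tau\to\infty$, we must have $j=1$. Thus $Q(q,\cdot)=Ce^{\tau_q}$ for $q\ge t_0$, and (25) extends this to all times. Hence $g=Cg_{\rm lin}$. Moreover, $\int_0^Te^{\tau_t}dt<\infty$, because $d_1\le v_1$ is integrable near $T$. This is case (a).

Otherwise, all $d_k$ are positive everywhere. Suppose that $g$ is a product. Then the ratios $r_k=d_{k+1}/d_k$ are constant in time. Hence

$$\dot d_k/d_k=\rho h\,(k-(k+1)r_k)-ar_k$$

does not depend on $k$. The functions $a$ and $h$ are linearly independent, since $a$ is integrable and $h$ is not. Therefore $r_k=r_1$ and $k-(k+1)r_1=1-2r_1$ for all $k$, which forces $r_k=1$. This contradicts $\sum_{k\ge1}d_k\le v_1<\infty$. Thus case (b) holds. □

***Proof of Proposition 3***

*Necessity.* Let $g$ generate $h$. The first condition in (11) follows from **Lemma 1(b)**. We claim that

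$$\int_0^Tg(t,n)^{-1/m}\,dt<\infty\qquad\text{for some integer }n\ge1.\tag{28}$$

Suppose not, and fix $\eta>0$. Put

$$W_n(t)=1+\int_0^tg(s,n)^{-1/m}\,ds,\qquad u^{(n)}=\eta\,2^{-n}\,\dot W_n/W_n.$$

Since $W_n(t)\to\infty$ and $g(t,n)=\dot W_n^{-m}$,

$$\int_0^Tu^{(n)}_t\,dt=\infty,\qquad\int_0^Tg(t,n)\big(u^{(n)}_t\big)^{m+1}dt=\frac{(\eta2^{-n})^{m+1}}m.$$

Starting from $(0,0)$, use $u^{(n)}$ on $[S_{n-1},S_n\wedge T)$ for $n=1,2,\dots$. **Lemma 1(a)**, applied to the control that stops switching at stage $n$, gives $\mathbb P(S_n<T)\le e^{\alpha_0-n}$. Hence there are almost surely finitely many switches. The resulting control has infinite integral and is admissible.

By **Proposition 2**, $g(t,X_t)\le g(t,n)$ before $S_n$. The cost is therefore at most $C\eta^{m+1}$. For small $\eta$, this is less than $J_g(0,0;h)$, which is positive. This contradiction proves (28).

Fix such an $n$ and $t_0\in(0,T)$. By **Lemma 2**, $V_x(t,n)\le e^nv_1(t)$ and $V(t,n)\le v_0(t_0)+e^nv_1(t)$ for $t\ge t_0$. Integrating (23) gives

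$$\rho\int_{t_0}^qg(t,n)h_t^{m+1}\,dt\le V(q,n)+e^n\int_{t_0}^Tav_1\,dt\le C(1+v_1(q)).$$

The right-hand side is integrable over $q\in(t_0,T)$. By Tonelli's theorem,

$$\int_{t_0}^T(T-t)\,g(t,n)h_t^{m+1}\,dt<\infty.\tag{29}$$

Hölder's inequality, (28), and (29) now give

$$\int_{t_0}^T(T-t)^{\frac1{m+1}}h_t\,dt\le\left(\int_{t_0}^T(T-t)g(t,n)h_t^{m+1}dt\right)^{\frac1{m+1}}\left(\int_{t_0}^Tg(t,n)^{-\frac1m}dt\right)^{\frac m{m+1}}<\infty.$$

*Sufficiency.* Assume (11), and define $\omega$ on $[0,\infty)$ by $\omega(\tau_t)=T-t$. Then

$$\int_0^\infty\omega(y)^{\frac1{m+1}}\,dy=\rho\int_0^T(T-t)^{\frac1{m+1}}h_t\,dt<\infty.$$

For $z\ge0$, split the integral defining $b_0(z)$ at $\tau_s=z/2$. This gives $b_0(z)\le C(\omega(z/2)+e^{-z/2})$, so $\int_0^\infty b_0^{1/(m+1)}dz<\infty$.

The function $\ell=\theta b_0^{-\rho}$ is positive, continuous, and increasing. The product $b_0\ell=\theta b_0^{1/(m+1)}$ is integrable on $\mathbb R$, since $b_0\le\alpha_0$ and $\theta(z)\le e^z$. Also, $\ell^{-1/m}\le2^{1/m}b_0^{1/(m+1)}$ on $[0,\infty)$. Thus (8) holds, and **Proposition 1** applies. □

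***Proof of Proposition 4***

By (2), $e^{\tau_t}$ lies between two positive multiples of $(T-t)^{-\rho c}$. By (23), $\Pi_g(t,x)=Q(t,x)/Q(t,0)$.

*Lower bound.* If $\gamma=1$, then (13) follows from (10). Let $\gamma=1/(\rho c)<1$, so that $h_te^{-\gamma\tau_t}$ is bounded. Fix $t_0\in(0,T)$, and set

$$\epsilon=\sup_{t\ge t_0}\frac{a_t}{\rho h_t},\qquad I_k=\int_{t_0}^Te^{-\gamma\tau_t}d_k(t)\,d\tau_t.$$

By **Lemma 2**, $I_k\le C\int_{t_0}^Tv_1\,dt<\infty$ and $I_1>0$. By (24),

$$\frac{d}{dt}\big(e^{-\gamma\tau}d_k\big)=\rho he^{-\gamma\tau}\left[(k-\gamma)d_k-\left(k+1+\frac a{\rho h}\right)d_{k+1}\right].$$

The right-hand side is integrable, so $e^{-\gamma\tau}d_k$ has a limit at $T$. This limit is zero because $I_k<\infty$ and $\tau\to\infty$. Integration yields

$$0\ge(k-\gamma)I_k-(k+1+\epsilon)I_{k+1},\qquad\text{and hence}\qquad I_{k+1}\ge\frac{(1-\gamma)_k}{(2+\epsilon)_k}\,I_1.$$

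Multiplying by $x^k/k!$ and summing over $k\ge0$ gives

$$\int_{t_0}^Te^{-\gamma\tau_t}Q(t,x)\,d\tau_t\ge M(1-\gamma,2+\epsilon,x)\int_{t_0}^Te^{-\gamma\tau_t}Q(t,0)\,d\tau_t.$$

Therefore $\sup_{t\ge t_0}\Pi_g(t,x)\ge M(1-\gamma,2+\epsilon,x)$. As $t_0\uparrow T$, we have $\epsilon\to0$, which proves (13).

*Attainment.* The stated $\ell$ is continuous and non-decreasing, and it satisfies the second condition in (8). Since $\gamma\rho c\le1$, we have $e^{\gamma\tau_t}\le C/(T-t)$. Using $\theta(y)\le\min\{1,e^{\gamma y}\}$, we obtain, for $z\ge0$,

$$b_0(z)\le C\int_0^T\min\{1,e^{-\gamma z}/s\}\,ds\le C(1+z)e^{-\gamma z}.$$

Thus $b_0\ell\le C(1+z)^{-2}$ for $z\ge0$, while $b_0\ell\le Ce^{\gamma z}$ for $z\le0$. So (8) holds, and $g_\ell$ generates $h$.

Because $0\le b_t\le\alpha_t\to0$, formula (9) gives, as $t\uparrow T$,

$$\Pi_{g_\ell}(t,x)=(1+o(1))\,\frac{\int_{\mathbb R}e^{\theta(y)x}\theta'(y)k_t(y)\,dy}{\int_{\mathbb R}\theta'(y)k_t(y)\,dy},\qquad k_t(y)=\frac{\ell(\tau_t-y)}{\ell(\tau_t)}.\tag{30}$$

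Here $k_t(y)\to e^{-\gamma y}$ and $k_t(y)\le e^{-\gamma y}(1+|y|)^3$. Also, $\theta'(y)\le e^{-|y|}$.

If $\gamma<1$, dominated convergence and the substitution $p=\theta(y)$ show that (30) tends to

$$\frac{\int_0^1e^{px}p^{-\gamma}(1-p)^\gamma\,dp}{\int_0^1p^{-\gamma}(1-p)^\gamma\,dp}=M(1-\gamma,2,x).$$

The equality holds because the $k$th moment of the beta law with parameters $(1-\gamma,1+\gamma)$ is $(1-\gamma)_k/(2)_k$.

If $\gamma=1$, the denominator in (30) tends to infinity by Fatou's lemma. The numerator exceeds it by at most

$$e^x\int_{\mathbb R}\theta(y)\theta'(y)e^{-y}(1+|y|)^3\,dy<\infty.$$

Hence (30) tends to $1=M(0,2,x)$. □

## References

[1] Yoshioka, H. (2025). CIR bridge for modeling of fish migration on sub-hourly scale. Chaos, Solitons & Fractals, 199, 116874.

[2] Yoshioka, H. (2025). Two issues in modelling fish migration. arXiv:2509.00122.

[3] Yoshioka, H. (2025). A minimization principle behind the diffusion bridge of diurnal fish migration. arXiv:2509.03824.

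[4] Yoshioka, H. (2025). Non-negative diffusion bridge of the McKean-Vlasov type: analysis of singular diffusion and application to fish migration. arXiv:2510.03692.

[5] Yoshioka, H. (2025). Diffusion bridge with misspecification: theory construction and application to high-resolution fish count data. arXiv:2512.06216.

[6] Yoshioka, H. (2026). Multiple timescales in collective motion: daily and intraday upstream fish migration focusing on Feller condition. arXiv:2602.06606.

[7] Yoshioka, H., & Louriki, M. (2026). Diffusion bridge with randomized initial and terminal times and its application to fish migration. arXiv:2607.04253.

[8] Zhang, Y., Ko, H., Calicchia, M. A., Ni, R., & Lauder, G. V. (2024). Collective movement of schooling fish reduces the costs of locomotion in turbulent conditions. PLoS Biology, 22(6), e3002501.

[9] Kalman, R. E. (1964). When is a linear control system optimal? Journal of Basic Engineering, 86, 51-60.

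[10] Deng, H., & Krstić, M. (1997). Stochastic nonlinear stabilization II: Inverse optimality. Systems & Control Letters, 32, 151-159.

[11] Li, W., & Krstić, M. (2022). Stochastic nonlinear prescribed-time stabilization and inverse optimality. IEEE Transactions on Automatic Control, 67(3), 1179-1193.

[12] Nakano, Y. (2020). Inverse stochastic optimal controls. arXiv:2005.11485.

[13] Nakano, Y. (2026). Inverse stochastic control via generalized Schrödinger problems. arXiv:2601.09210.

[14] Widder, D. V. (1944). Positive temperatures on an infinite rod. Transactions of the American Mathematical Society, 55, 85-95.

[15] Overbeck, L. (1994). Martin boundaries of some branching processes. Annales de l'I.H.P. Probabilités et Statistiques, 30(2), 181-195.

[16] Robbins, H., & Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. Annals of Mathematical Statistics, 41, 1410-1429.

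[17] Lambert, A. (2007). Quasi-stationary distributions and the continuous-state branching process conditioned to be never extinct. Electronic Journal of Probability, 12, 420-446.

[18] Olver, F. W. J., et al. (Eds.) (2010). NIST Handbook of Mathematical Functions. Cambridge University Press.

[19] Karatzas, I., & Shreve, S. (1998). Brownian Motion and Stochastic Calculus. Springer.

[20] Lieberman, G. M. (1996). Second Order Parabolic Differential Equations. World Scientific.

[21] Stroock, D. W., & Varadhan, S. R. S. (1972). On the support of diffusion processes with applications to the strong maximum principle. Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, 3, 333-359.
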